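# Asynchronous Perfect Recall in Finite Concurrent Games: Teams Can Be Simulated, Single Agents Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jamroga, Penczek and Sidoruk conjectured that asynchronous multi-agent systems (AMAS) with explicit control and synchronous concurrent game structures can simulate each other. This is easy to confirm for memoryless strategies. Imperfect information with perfect recall is harder, because a synchronous agent always knows the time. We settle this case for objective ability and finite structures with a nondeterministic scheduler. Every AMAS has a synchronous structure, with the same agents, that satisfies the same ATL\* formulas as long as no coalition in the formula is a singleton. The construction also works for causal memory. The proviso cannot be dropped: in a two-agent AMAS, the abilities of one agent may be matched by no finite synchronous structure, even up to stuttering. A fairness constraint repairs the case of single agents for next-free LTL goals. However, we exhibit an AMAS for which no finite structure with a feasible ω-regular fairness constraint is correct for single agents and teams at once.

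## 1 Introduction

**Two kinds of models.** The logic ATL\* (Alur, Henzinger and Kupferman 2002) describes what coalitions of agents can enforce. Its usual models are concurrent game structures, in which all agents move at every step. Distributed systems are more naturally described as networks of automata that meet only on shared events, and Jamroga et al. (2020) interpreted ATL\* over such networks. Jamroga, Penczek and Sidoruk (2021) removed several anomalies of that semantics by adding silent transitions and explicit control over events. They closed with the conjecture that the resulting systems and the synchronous models can simulate each other.

**The problem of the clock.** The obvious translation lets a scheduler execute one enabled event per synchronous step. It is correct for memoryless agents. A synchronous agent with perfect recall, however, can count steps, and so learns how long it has been waiting. One may try to hide the time by inserting delays, false requests or dummy rounds. The question is whether any finite model can hide it completely.

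**Contribution.** We work with finite models, objective ability, and a scheduler that belongs to no coalition. The answer depends on the size of the coalition.

- Every AMAS is simulated step by step by a synchronous structure with the same agents, for all coalitions other than singletons (Theorem 4.3 and Corollary 4.4). One structure serves all these coalitions and all formulas, including those with nested modalities and "next". The theorem covers a class of information models that contains asynchronous recall and causal memory.
- For a single agent, simulation can be impossible, even if we ask only for next-free LTL goals at the initial state (Theorem 5.3). Thus, given at least two agents, a family of coalitions can always be simulated if and only if it contains no singleton (Corollary 5.4).
- Adding a fairness constraint handles single agents with next-free LTL goals (Proposition 6.1). But no feasible ω-regular constraint can in general handle single agents and teams together (Theorem 6.2).

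**Motivation.** Synchronous and asynchronous perfect recall have been treated as separate semantics since Halpern and Vardi (1989), and techniques have been carried from one to the other case by case (Gurov et al. 2024). Our results say when the distinction is real. For teams, synchronous perfect recall already contains the asynchronous variants. For a single agent, ignorance of time is something that finite concurrent games cannot express.

## 2 Asynchronous and Synchronous Models

### 2.1 Asynchronous Systems

We follow Jamroga, Penczek and Sidoruk (2021).

**Definition 2.1 (AMAS with explicit control).** An AMAS $S$ has a set $Agt$ of $n$ agents. Agent $i$ has:

- finite sets $L_i$ of local states and $Evt_i$ of events, and an initial local state;
- a repertoire $R_i$, which assigns to each $l\in L_i$ a nonempty family of nonempty subsets of $Evt_i$, called *choices*;
- a transition function $T_i(l,\alpha)$, defined exactly when $\alpha$ lies in some choice in $R_i(l)$;
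- a valuation of its own propositions on $L_i$.

Put $Agent(\alpha)=\{i:\alpha\in Evt_i\}$. A global state $g$ is a tuple of local states $g^i$. A *selection* at $g$ is a tuple $c$ of choices $c_i\in R_i(g^i)$. It *enables* $\alpha$ if $\alpha\in c_i$ for all $i\in Agent(\alpha)$, and executing $\alpha$ moves exactly these agents. A selection that enables no event enables the silent event $\epsilon$, which has no agents and changes nothing.

**Example 2.2 (Counting).** The system $S_{cnt}$ has a host and three players $1,2,3$. The host shares the events $say_i^0,say_i^1$ with player $i$, and the event $tick_j$ with player $j\in\{2,3\}$. It also has private events $ch_1,ch_2,ch_3$, called *challenges*. It runs the following schedule.

1. Repeat $tick_2\,tick_3$ some number $d\ge0$ of times, possibly forever.
2. Execute one challenge $ch_k$. If $k\ne1$, execute one more $tick_k$.
3. Forever, let players $1,2,3$ say one bit each, in turn.

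The host always has a single choice, containing all the events that the schedule allows next. Its local state consists of its position in the schedule and the last event. Each host state is labeled by its own proposition, and there are no other propositions.

Player $i$ always has two choices, one for each bit $b$. The choice contains $say_i^b$ and, if $i\neq1$, also $tick_i$. A player's local state consists of its last event and a bit that flips with each of its events.

Every selection enables an event, so $\epsilon$ never occurs. On a path with a challenge, let $m_i\in\mathbb N\cup\{\infty\}$ be the number of zeros that player $i$ says before its first one.

### 2.2 Concurrent Game Structures

**Definition 2.3 (Game structure).** A game structure $G$ consists of finite sets $Agt$, $St$ and $Act$, a transition function
$$\delta:St\times Act^{Agt}\to 2^{St}\setminus\{\emptyset\},$$
a valuation of propositions on $St$, and an observation function $obs_i$ on $St$ for each agent.

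We say that the *scheduler* resolves the nondeterminism of $\delta$. Equivalently, $\delta$ is deterministic and there are additional agents that join no coalition. Some such device is needed, since even the grand coalition of an AMAS does not determine the order of events. All actions are available everywhere; an unavailable action can be read as a default one.

**Definition 2.4 (Arena of an AMAS).** The states of $G(S)$ are triples $(g,c,\alpha)$: a global state, the last selection, and the last event. The initial state records an arbitrary selection and $\epsilon$. Agent $i$ observes $g^i$, and the valuation is that of $g$.

Number the choices at each local state, and let action $j$ stand for the $j$-th choice, or the last one if there are fewer. An action profile then determines a selection $c'$. The successors are the triples $(g',c',\alpha')$ such that $c'$ enables $\alpha'$ and $\alpha'$ leads from $g$ to $g'$.

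## 3 Abilities With and Without a Clock

### 3.1 Strategies and Formulas

The information of agent $i$ is described by an equivalence $\sim_i$ on $St^+$. A strategy $\sigma_i:St^+\to Act$ is *uniform* if it is constant on each class. We use four types of equivalence.

- **Memoryless ($ir$):** the two words have the same last observation.
- **Synchronous recall ($sR$):** they have the same sequence of observations.
- **Asynchronous recall ($aR$):** their sequences of observations coincide after consecutive repetitions are collapsed.
- **Causal memory ($cR$), on $G(S)$:** their event words have the same causal past for $i$.

For the last type, the event word of $s_0\dots s_t$ lists the events recorded in $s_1,\dots,s_t$. An occurrence is in the causal past of $i$ if it starts a subsequence that ends with an event of $i$ and in which consecutive events share an agent. Causal pasts are compared up to swapping adjacent events that have no common agent (Gastin, Lerman and Zeitoun 2004).

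Perfect information is obtained by letting agents observe the global state. Agents that remember all their own events are a special case of $aR$: their local states store the last event and a flipping bit, as in Example 2.2.

The *outcome* $out(s,\sigma_A)$ of a collective strategy is the set of paths $s_0s_1\dots$ with $s_0=s$ such that each $s_{t+1}$ lies in $\delta(s_t,a)$ for some profile $a$ with $a_i=\sigma_i(s_0\dots s_t)$ for all $i\in A$.

ATL\* has the usual Boolean and LTL operators, together with the modalities $\langle\!\langle A\rangle\!\rangle$. We put $G,s\models\langle\!\langle A\rangle\!\rangle\gamma$ if some uniform $\sigma_A$ makes $\gamma$ true on all of $out(s,\sigma_A)$. This is *objective* ability: the strategy may depend on $s$. A subscript on $\models$ indicates the type of strategies. We write $S\models\varphi$ for truth at the initial state of $G(S)$.

### 3.2 The Easy Cases

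Under $ir$, the structure $G(S)$ is already a synchronous simulation of $S$. The opposite direction is also simple.

**Proposition 3.1.** For every game structure $G$ and state $s$, there are AMAS $S$ and $S'$, each with one additional agent, such that for all ATL\* formulas $\varphi$ over the agents of $G$,
$$G,s\models_{ir}\varphi\iff S\models_{ir}\varphi,\qquad G,s\models_{sR}\varphi\iff S'\models_{aR}\varphi .$$

*Proof.* The events are the triples $(q,a,q')$ with $q'\in\delta(q,a)$, and all agents share them. The additional agent stores the current state $q$, initially $s$, and carries its propositions. Its only choice contains all events with source $q$.

Agent $i$ stores its current observation. For each action $b$, it has the choice of all events whose source yields that observation and whose profile satisfies $a_i=b$. A selection thus enables exactly the transitions of the corresponding profile. This gives $S$.

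For $S'$, add to each local state a bit that flips at every event. No repetitions are then collapsed. ∎

### 3.3 The Clock Matters

**Example 3.2 (Counting).** Let $\gamma_{cnt}$ say: if $ch_k$ occurs, then $m_k$ is finite and $m_k>m_j$ for each $j\in\{2,3\}\setminus\{k\}$.

Under $aR$, a strategy of player 1 fixes $m_1$ as a constant. A strategy of player $j\in\{2,3\}$ fixes $m_j$ as a function $f_j$ of the number of ticks it has heard. All constants and functions can be realized.

To enforce $\gamma_{cnt}$, the players need $f_2(d+1)>f_3(d)$ and $f_3(d+1)>f_2(d)$ for all $d$, so $f_2$ is unbounded. They also need $f_2(d)<m_1<\infty$ for all $d$. Hence
$$S_{cnt}\not\models_{aR}\langle\!\langle1,2,3\rangle\!\rangle\gamma_{cnt}.$$

Under $sR$, the same players win in $G(S_{cnt})$. Players 2 and 3 use the identity function. Player 1 starts with a zero, notes the time $t>d$ at which it was said, and makes $m_1=t$.

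## 4 How a Team Can Forget the Time

### 4.1 Auditable Information

A binary relation on words is *automatic* if a finite automaton recognizes it when reading both words in parallel, with the shorter one padded.

**Definition 4.1 (Auditable equivalence).** An equivalence $\sim$ on $St^+$ is *auditable* if there is a reflexive, symmetric, automatic relation $\asymp$ such that:

- **(A1)** If $w\asymp w'$, then $w$ and $w'$ have the same first letter, and $uw\sim uw'$ for every $u\in St^*$.
- **(A2)** If $w\sim w'$ have the same first letter and length at most $\ell$, they are joined by a $\asymp$-chain of words of length at most $\ell$.

The words in a chain need not be paths of the structure, and $\sim$ itself need not be automatic.

**Lemma 4.2.** The equivalences $ir$, $sR$, $aR$ and $cR$ are auditable, with nondeterministic automata of polynomial size.

*Proof.* We relate only words with the same first letter. For $ir$ and $sR$, take the equivalence itself.

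For $aR$, relate words with the same observation sequence. Also relate two words if one results from the other by deleting a letter that has the same observation as its predecessor. Repeated deletion brings equivalent words to words with equal observation sequences, which gives (A2).

For $cR$, relate words with the same event word. Also relate words that differ by swapping two adjacent non-initial letters whose events have no common agent, or by appending a letter whose event does not involve $i$. The last occurrence outside the causal past shares no agent with any later occurrence, so it can be moved to the end and removed. Repeating this leaves only the causal past, and swaps connect any two presentations of it. This gives (A2).

Each of these moves remains a move of the same kind when a prefix is added, which gives (A1). Each is recognized by an automaton that stores a bounded number of letters. ∎

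**Theorem 4.3.** Let $G$ be a game structure with an auditable equivalence $\sim_i$ for each agent. There is a game structure $G^*$ with the same agents, and a valuation-preserving surjection $\rho$ from its states onto $St$, with the following properties. For every state $z$ of $G^*$ and every coalition $A$ with $|A|\ne1$:

1. For each $\sim$-uniform strategy $\sigma_A$ in $G$, there is an $sR$-strategy $\tau_A$ in $G^*$ with $\rho(out(z,\tau_A))\subseteq out(\rho(z),\sigma_A)$.
2. For each $sR$-strategy $\tau_A$ in $G^*$, there is a $\sim$-uniform strategy $\sigma_A$ in $G$ with $out(\rho(z),\sigma_A)\subseteq\rho(out(z,\tau_A))$.

For a fixed number of agents, $G^*$ is computable in polynomial time from $G$ and the automata for the relations $\asymp_i$.

### 4.2 The Construction

Agents who wish to act together form a *block*, a set of at least two agents. Its two lowest-numbered members are its *speakers*. Each speaker has two *slots*, in which it is shown two words over $St$, one letter per round. The *true* slot follows the simulated play, and the other holds a decoy chosen by the scheduler. The speaker is not told which is which.

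In every round, a speaker answers with an action profile for each slot. An answer $a$ for a slot that currently holds the word $w$ is a *statement* $(w,a)$. Two statements $(w,a)$ and $(w',a')$ of a block *contradict* each other if $w\asymp_i w'$ and $a_i\ne a'_i$ for some member $i$.

Contradictions are detected by a *monitor*, a nondeterministic finite automaton. In each round it reads the last letters of the four slots and the four answers. It guesses a member $i$, two slots and two rounds, runs the automaton for $\asymp_i$ on the two words, and compares the two actions. Thus it can be in an accepting state after a round exactly when the statements so far contain a contradiction. A rejecting sink makes it total.

**States.** A state $z$ of $G^*$ consists of:

- a state $s=\rho(z)$ of $G$, which determines the valuation;
- a *key* in $\{0,\dots,n\}$;
- a family of disjoint blocks, each with a monitor state;
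- for each speaker, a pointer in $\{1,2\}$ to its true slot, and a message $(\nu,\ell^1,\ell^2)\in\{0,1,2\}\times St^2$.

A speaker observes only its message. Every other agent observes $\bot$. The words in the slots are not stored; $\ell^1$ and $\ell^2$ are their last letters.

**Actions.** An action consists of two answers $a^1,a^2\in Act^{Agt}$ and an optional *declaration* $(B,\kappa)$, where $B\subseteq Agt$ and $\kappa\in\{0,\dots,n\}$.

**Transitions.** One transition, or round, is computed as follows.

1. *Blocks.* Every block with a member that declares is deleted. Then each set $B$ with $|B|\ge2$ whose members all declare $B$ with the current key becomes a block. Its speakers get pointer 1.
2. *Restarts.* The scheduler restarts any blocks it likes, and must restart the new ones. The monitor of a restarted block is reset. For each of its speakers, let $\nu$ be the current pointer. Both slots now hold the one-letter word $s$, both answers are replaced by $a^\nu$, and the scheduler picks a new pointer. For all other speakers, $\nu=0$.
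3. *Audit.* Each monitor makes a step, chosen by the scheduler. If it accepts, its block is deleted.
4. *Move.* The members of each remaining block take their actions from the true-slot answer of its first speaker. The scheduler chooses the actions of all other agents, and a successor $s'$ of $s$ under the resulting profile.
5. *Messages.* Each remaining speaker receives $(\nu,\ell^1,\ell^2)$. The letter for its true slot is $s'$, and the scheduler chooses the other one. The scheduler also chooses the next key.

For fixed $n$, the numbers of states and actions are polynomial, and so is the time needed to compute the transitions.

### 4.3 Correctness

*Proof of Theorem 4.3(1).* The map $\rho$ sends paths to paths, which settles $A=\emptyset$. Let $|A|\ge2$ and $s_0=\rho(z)$.

In round 0, all members of $A$ declare $A$ with the key of $z$. They never declare again. Each speaker remembers two words $v^1,v^2$, both initially $s_0$. On receiving $(\nu,\ell^1,\ell^2)$, it first replaces both words by $v^\nu$ if $\nu\ne0$, and then appends $\ell^1$ and $\ell^2$ to them. Its answer for slot $j$ agrees with $\sigma_A(v^j)$ on $A$.

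By induction, the word remembered for the true slot is the simulated history. Moreover, let $u$ be the part of that history strictly before the state of the last restart. Every statement $(w,a)$ made since that restart satisfies $a_i=\sigma_i(uw)$ for all $i\in A$. By (A1) and uniformity, no contradiction arises. The block is therefore never deleted, and its members always act according to $\sigma_A$. ∎

*Proof of Theorem 4.3(2).* Fix $z$ and $\tau_A$, and let $s_0=\rho(z)$. We use only the paths of $out(z,\tau_A)$ on which:

- every agent outside $A$ declares $(\emptyset,0)$ in round 0, and nothing afterwards;
- the scheduler restarts all blocks in round 0, and none afterwards;
- every key after round 0 differs from all the keys declared in that round.

The last condition can always be met. Observations do not depend on the key, and at most $n$ of its $n+1$ values are declared.

The blocks present after step 1 of round 0 are determined by $z$ and $\tau_A$, and are subsets of $A$. No block is formed later. Fix one of these blocks $B$, with speakers $p$ and $q$.

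A *scenario* specifies, for each of the two speakers, a pointer and an infinite decoy word starting with $s_0$. As long as $B$ survives, the observation sequence of a speaker is determined by the ordered pair of words in its slots. The other members observe $\bot$ after round 0. So a scenario and a word $h=s_0\dots s_t$ for the true slots determine what the members of $B$ would do in rounds $0,\dots,t$, if $B$ survived that long.

Call $h$ *safe* if in no scenario does a member declare in rounds $1,\dots,t$, or do the statements of rounds $0,\dots,t$ contain a contradiction. Prefixes of safe words are safe. Below, all words start with $s_0$, and answers are restricted to $B$.

*Claim 1. Let $h$ be safe. For each word $w$ with $|w|\le|h|$, all statements about $w$, in all scenarios with true word $h$, carry the same answer $F_h(w)$. If two such words satisfy $w\sim_iw'$ with $i\in B$, then $F_h(w)_i=F_h(w')_i$.*

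Each speaker makes a statement about $w$ in some scenario, since its decoy may extend $w$. The parts of a scenario that concern $p$ and $q$ can be combined freely. Hence any possible statement of $p$ about $w$ occurs in one scenario with any possible statement of $q$ about $w'$. As $h$ is safe, the two agree on $i$ whenever $w\asymp_iw'$. Taking $w=w'$ shows that $F_h$ is well defined, and (A2) gives the second assertion.

*Claim 2. If $h$ and $h'$ are safe and $|h'|\le|h|$, then $F_h(h')=F_{h'}(h')$.*

Let $h''$ be the prefix of $h$ of length $|h'|$. Consider the statement that $p$ makes for slot 1 when its slots hold $(h',h'')$. This situation arises with true word $h$ and pointer 2. It also arises with true word $h'$ and pointer 1. The speaker has the same observations in both cases, so its answer equals both $F_h(h')$ and $F_{h'}(h')$.

Now let $h\sim_ih'$ be safe words, with $i\in B$ and $|h'|\le|h|$. The two claims give
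$$F_h(h)_i=F_h(h')_i=F_{h'}(h')_i .$$
We can therefore define a uniform strategy $\sigma_i$ that takes the value $F_h(h)_i$ on the class of each safe word $h$, and a fixed action on all other classes. We do this for every block. Members of $A$ that are in no block get constant strategies.

Let $\pi=s_0s_1\dots\in out(s_0,\sigma_A)$. We choose a scenario for each block separately.

- If all prefixes of $\pi$ are safe for the block, take any scenario and any monitor run.
- Otherwise, let $s_0\dots s_T$ be the shortest unsafe prefix, and take a scenario that witnesses this. Either a member declares in round $T$, or some monitor run accepts in round $T$. In the latter case, choose that run. In both cases the block is deleted in round $T$, before the move is made.

Run these scenarios together. Suppose that the simulated history so far is $s_0\dots s_t$. This word is safe for every block that reaches step 4 of round $t$, so the members of such a block take the actions prescribed by $\sigma_A$. All other actions belong to the scheduler. It can therefore complete the profile to one that leads to $s_{t+1}$. By induction, we obtain a path in $out(z,\tau_A)$ whose image is $\pi$. ∎

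### 4.4 Consequences

Call a formula *singleton-free* if none of its coalitions has exactly one member.

**Corollary 4.4.** Let $S$ be an AMAS and $x\in\{ir,aR,cR\}$.

1. There is a game structure $M$ with the agents of $S$, and a state $z$, such that $S\models_x\varphi$ iff $M,z\models_{sR}\varphi$ for every singleton-free ATL\* formula $\varphi$.
2. With one additional agent $e$, the same holds for all ATL\* formulas, provided that each $\langle\!\langle i\rangle\!\rangle$ is read in $M$ as $\langle\!\langle i,e\rangle\!\rangle$.

*Proof.* Apply Lemma 4.2 and Theorem 4.3 to $G(S)$. By structural induction, $\rho$ preserves the truth values of singleton-free state and path formulas. For $\langle\!\langle A\rangle\!\rangle\gamma$, the two directions are the two parts of the theorem.

For the second statement, first add to $G(S)$ an agent $e$ whose actions have no effect. There, $\{i\}$ and $\{i,e\}$ have the same abilities. ∎

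With Proposition 3.1, it follows that synchronous and asynchronous recall have the same finitely satisfiable singleton-free formulas, when models may contain agents not named in the formula. For a fixed number of agents, the two model checking problems for full ATL\* also reduce to each other in polynomial time, at the cost of one extra agent.

**Discussion.** Jamroga, Penczek and Sidoruk (2021) also restrict outcomes to opponent-reactive or strategically concurrency-fair paths. Both conditions refer only to global states, events and the coalition's choices, all of which $G(S)$ records. Once each state has its own proposition, they become LTL formulas $\psi_A$, and our construction applies to $\langle\!\langle A\rangle\!\rangle(\psi_A\to\gamma)$. For reactiveness, some change of formulas is unavoidable. As those authors note, it lets disjoint coalitions enforce contradictory goals, which cannot happen in a game structure.

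**Related approaches.** Cross-examining two isolated players is a classical idea (Peterson and Reif 1979; Fortnow, Rompel and Sipser 1994). Forming coalitions by matching declarations resembles the proof of Pauly's (2002) representation theorem. Information given by relations on words was studied by Bozzelli, Maubert and Pinchinat (2015) and by Berwanger and Doyen (2020).

The usual cross-examination takes place in separate test plays and ends in rejection. That would change the goals, and the abilities of other coalitions. Here the audit runs during the play, and its only sanction is loss of control. Condition (A2) makes the sanction arrive in time. Restarts and keys make every state a valid starting point, which nested formulas require.

## 5 A Single Agent Cannot Forget the Time

### 5.1 A Weak Notion of Simulation

For the negative results, we ask very little of a simulation. We also allow fairness constraints, which are the subject of Section 6.

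**Definition 5.1 (Fair structure, agreement).** A *fair structure* is a game structure $M$ with an initial state and an ω-regular set of *fair* paths. The constraint must be *feasible* (cf. Apt, Francez and Katz 1988): for every coalition and each of its $sR$-strategies, every finite prefix of an outcome extends to a fair outcome. A strategy *enforces* a goal if all its fair outcomes from the initial state satisfy it. We call $M$ *plain* if all paths are fair.

The structure $M$ *agrees with $S$ on $A$* if coalition $A$ can enforce the same next-free LTL goals in $M$ under $sR$ as in $S$ under $aR$.

Let $M$ have the propositions of $S_{cnt}$. A path of $M$ is *well formed* if its sequence of valuations results from that of a path of $S_{cnt}$ by repeating each letter finitely often. Such a path determines the challenge, $d$, and the numbers $m_i$.

Consecutive host states always differ. Hence well-formedness is expressible without "next": the path starts with the initial host proposition, and exactly one host proposition holds at a time, until it gives way to a successor. On well-formed paths, "next $\psi$" in the sense of $S_{cnt}$ is expressed by
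$$\bigvee_l\bigl(l\wedge(l\;\mathsf U\,(\neg l\wedge\psi))\bigr),$$
where $l$ ranges over the host propositions. We may thus use any LTL property of the paths of $S_{cnt}$ as a next-free goal, and we always include well-formedness in it. This covers $\gamma_{cnt}$ and all comparisons of $d$ or $m_i$ with constants.

### 5.2 Every Simulation Leaks Time

**Lemma 5.2.** Suppose that a fair structure $M$ agrees with $S_{cnt}$ on $\{1\}$. Then player 1 has an $sR$-strategy in $M$ whose fair outcomes are all well formed, and satisfy $d<m_1<\infty$ whenever they contain a challenge.

*Proof.* We first take the product of $M$ with two deterministic automata, which no agent observes. This does not affect strategies. One is a parity automaton for the fairness constraint, so that fairness now depends only on the states visited infinitely often. The other tracks a phase: *before* the challenge, *during* the wait for $say_1^1$, or *after* it.

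Give weight $+1$ to the transitions that display a new $tick_2$ in phase *before*. Give weight $-1$ to those that display a new $say_1^0$ in phase *during*, and weight $0$ to all others. On any path, all positive steps precede all negative ones. A well-formed path that reaches *after* has total weight $d-m_1$.

Consider the following game of perfect information. In round $t$, Player picks an action $a_t$ of agent 1. Spoiler then picks an observation $o_{t+1}$ and a set $D_t$ of pairs of states. A *thread* of the play is a path $q_0q_1\dots$ from the initial state that is consistent with these actions and observations. It is *selected* if $(q_t,q_{t+1})\in D_t$ for all $t$. Player wins if at least one of the following holds.

- **(W1)** Some selected thread has infinitely many negative steps.
- **(W2)** Every fair thread is well formed and, if it contains a challenge, reaches *after* and is not selected.

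This condition is definable in monadic second-order logic, so it is ω-regular. By the theorem of Büchi and Landweber (1969), one of the two players has a finite-state winning strategy.

Suppose that Spoiler has one. Let $N$ be the size of its memory times the number of states of $M$. In a play consistent with this strategy, no selected thread has more than $N$ negative steps. Otherwise, two of these steps would start with the same memory and the same state. Player could then repeat the actions between them forever and win by (W1).

By agreement, player 1 has a strategy in $M$ that enforces $m_1=N+1$ after any challenge. Let Player follow it against Spoiler. Every fair thread is then well formed. If it contains a challenge, it reaches *after* with $N+1$ negative steps, so it is not selected. Thus (W2) holds, a contradiction.

Hence Player has a winning strategy. Agent 1 runs it in $M$, supplying its actual observations and computing the sets $D_t$ itself. Let $W_t(q)$ be the largest weight of a path of $t$ steps from the initial state to $q$ that is consistent with the actions and observations so far, or $-\infty$ if there is none. The set $D_t$ contains all transitions from states in phase *after*, and all transitions $(q,q')$ with
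$$W_{t+1}(q')=W_t(q)+weight(q,q')\ge0 .$$
This defines an $sR$-strategy, and each of its outcomes is a thread of the corresponding play.

In such a play, (W1) fails. A selected thread with infinitely many negative steps would eventually stay in phase *during*. From then on, $W_t(q_t)$ would be a non-increasing sequence of natural numbers that decreases infinitely often. So (W2) holds. Fair outcomes are therefore well formed, and $m_1<\infty$ after a challenge.

Finally, suppose that a fair outcome has a challenge and $m_1\le d$. Choose $t$ with $q_t$ in phase *after*, so that $W_t(q_t)\ge0$. Replace the first $t$ steps by a consistent path to $q_t$ of weight $W_t(q_t)$. Every prefix of that path has maximal weight for its length and endpoint. Every prefix also has nonnegative weight, because positive steps come first. The new thread is thus selected. It is fair, and it contains a challenge. This contradicts (W2). ∎

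**Theorem 5.3.** There is a two-agent AMAS such that no plain finite structure agrees with it on $\{1\}$.

*Proof.* Delete players 2 and 3 from $S_{cnt}$, so that their events become private to the host. This does not change the abilities of player 1. Suppose that a plain structure $M$ agrees with this system on $\{1\}$, and take the strategy of Lemma 5.2.

Consider the tree of prefixes of its outcomes that have no positive step and have not reached *after*. An infinite branch would be an outcome, and hence well formed. Having no positive step, it would contain a challenge, and it would have $m_1=\infty$. This is excluded by the lemma. By König's lemma, the tree has finite height $b$.

The strategy therefore enforces the following LTL goal: if there is a challenge, then
$$(d=0\to m_1\le b)\ \wedge\ (d\ge b\to m_1>b).$$
In the AMAS, player 1 cannot enforce this goal, because $m_1$ does not depend on $d$. ∎

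**Corollary 5.4.** Let $|Agt|\ge2$, and let $\mathcal C$ be a family of coalitions. Every AMAS over $Agt$ has a plain finite structure that agrees with it on all members of $\mathcal C$ if and only if $\mathcal C$ contains no singleton.

*Proof.* Sufficiency is Corollary 4.4. For necessity, use Theorem 5.3 with the member of the singleton as player 1 and another agent as host. Give each remaining agent one local state and one choice, containing all events. ∎

**Discussion.** The device of letting one player select sets of transitions, and then pumping a finite-state strategy, comes from Bojańczyk's (2015) treatment of limitedness.

Jakobsen, Sørensen and Conitzer (2016) showed that some finite extensive-form games cannot be timed without leaking information. There, the game tree is kept fixed. Theorem 5.3 allows any finite replacement, with different actions and observations, and asks only that abilities be preserved.

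## 6 What Fairness Can and Cannot Repair

### 6.1 Idle Steps

A standard way to express asynchrony in a synchronous model is to allow arbitrary finite delays (cf. Milner 1983). Let $G^\circ(S)$ extend $G(S)$ so that in every round the scheduler may idle instead of moving. An unobserved flag records which it did. A path is fair if it contains infinitely many moves. This constraint is feasible.

**Proposition 6.1.** Let $\gamma$ be a next-free LTL goal. If $|A|\le1$, or if $\gamma$ is a safety property, then $A$ can enforce $\gamma$ in $G^\circ(S)$ under $sR$ iff $S\models_{aR}\langle\!\langle A\rangle\!\rangle\gamma$.

*Proof.* Neither $\gamma$ nor an $aR$-strategy is affected by idle steps, which gives the implication from right to left.

Conversely, let $\tau_A$ enforce $\gamma$ in $G^\circ(S)$. The observations of agent $i$ up to round $t$ are determined by $t$, by their collapsed sequence $v=l_0\dots l_k$, and by the rounds $t_1<\dots<t_k<t$ in which its local state changed. Color the set $\{t_1,\dots,t_k,t\}$ by the finite table that gives the action of $\tau_i$ for each $i\in A$ and each such $v$.

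Call an infinite set $H\subseteq\mathbb N$ *$L$-homogeneous* if, for each $k<L$, all its subsets of size $k+1$ have the same color. These colors define an $aR$-strategy $\sigma^L$ on collapsed sequences of length at most $L$; extend it arbitrarily. By moving exactly in the rounds of $H$, the scheduler can reproduce the first $L$ steps of any outcome of $\sigma^L$ within a fair outcome of $\tau_A$.

By Ramsey's theorem, such a set exists for every $L$. Let $\sigma$ be a pointwise limit of a subsequence of the strategies $\sigma^L$. Every prefix of an outcome of $\sigma$ extends to a word satisfying $\gamma$. If $\gamma$ is a safety property, then $\sigma$ enforces it.

If $|A|\le1$, we may take $\tau_A$ to be finite-state, since finite memory suffices for one player with imperfect information and an ω-regular goal (Kupferman and Vardi 2000). Choose $K$ so that the $K$-th power of the memory update for each observation is idempotent. Then $H=\{K-1,2K-1,\dots\}$ is $L$-homogeneous for all $L$ at once. Every outcome of the resulting $aR$-strategy is a fair outcome of $\tau_A$ with the idle steps removed. ∎

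### 6.2 Single Agents and Teams Together

We now have one construction for teams and another, with fairness, for single agents. No construction can do both.

**Theorem 6.2.** No finite fair structure agrees with $S_{cnt}$ on all three coalitions $\{1\}$, $\{2,3\}$ and $\{1,2,3\}$.

*Proof.* Suppose that $M$ does. For $j\in\{2,3\}$, let $d_j$ be the number of ticks heard by player $j$. Thus $d_j=d+1$ if the challenge is $ch_j$, and $d_j=d$ otherwise.

For each $N$, coalition $\{2,3\}$ can enforce in $S_{cnt}$ the following LTL goal: if there is a challenge and $d\le N$, then $m_2=d_2$ and $m_3=d_3$. Let $\tau^N$ enforce this goal in $M$. Strategies map a countable set to a finite one, so a subsequence converges pointwise to an $sR$-strategy $\tau$.

Combine $\tau$ with the strategy of Lemma 5.2 for player 1, and let $\pi$ be a fair outcome. It is well formed. Suppose that it contains a challenge, and take a prefix that includes the first $d+2$ bits of players 2 and 3. This prefix is consistent with $\tau^N$ for some $N\ge d$. By feasibility, it extends to a fair outcome of $\tau^N$, on which $m_j=d_j\le d+1$ for $j\in\{2,3\}$. These values are determined by the prefix, so they hold on $\pi$ as well.

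The lemma also gives $d<m_1<\infty$. Hence $\pi$ satisfies $\gamma_{cnt}$, whichever challenge it contains. Coalition $\{1,2,3\}$ thus enforces $\gamma_{cnt}$ in $M$, whereas by Example 3.2 it cannot do so in $S_{cnt}$. ∎

**Discussion.** Reductions from asynchronous to synchronous synthesis for a single process are known (Pnueli and Rosner 1989; Puchala 2010; Bansal, Namjoshi and Sa'ar 2018). The single-agent part of Proposition 6.1 is a version of that fact. Its use of Ramsey's theorem follows the order-invariance arguments of Naor and Stockmeyer (1995). Theorem 6.2 shows that a model which is correct for each part of a coalition may be forced to give the whole coalition too much power.

In $S_{cnt}$, no selection blocks the system and the host takes part in every event. All its paths are therefore opponent-reactive and concurrency-fair. Theorems 5.3 and 6.2 hold whether or not these assumptions are adopted.

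## 7 Conclusions

We have determined when finite concurrent game structures can simulate AMAS with explicit control. For memoryless strategies, the two kinds of models simulate each other. Under imperfect information and perfect recall, AMAS are strictly more expressive, and the difference comes entirely from singleton coalitions. Two agents can be made to check that neither of them uses the clock, without any change to their goals. A single agent cannot be checked in this way, and feasible ω-regular fairness constraints do not remove the obstacle.

**Beyond asynchronous recall.** Theorem 4.3 applies to any assignment of auditable equivalences to the agents. A team whose members have different kinds of memory, including causal memory, thus has the abilities of an ordinary synchronous team with perfect recall.

**Other issues.** The construction changes what the agents observe, so it does not by itself transfer decidable fragments such as hierarchical information. Its use of keys relies on objective ability, and we leave the subjective variant open. We also do not know whether Theorem 6.2 has a counterpart for the coalitions $\{1\}$, $\{2\}$ and $\{1,2\}$.

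## References

Alur, R.; Henzinger, T. A.; and Kupferman, O. 2002. Alternating-time temporal logic. *Journal of the ACM* 49(5).

Apt, K. R.; Francez, N.; and Katz, S. 1988. Appraising fairness in languages for distributed programming. *Distributed Computing* 2(4).

Bansal, S.; Namjoshi, K. S.; and Sa'ar, Y. 2018. Synthesis of asynchronous reactive programs from temporal specifications. In *CAV*.

Berwanger, D., and Doyen, L. 2020. Observation and distinction. Representing information in infinite games. In *STACS*.

Bojańczyk, M. 2015. Star height via games. In *LICS*.

Bozzelli, L.; Maubert, B.; and Pinchinat, S. 2015. Uniform strategies, rational relations and jumping automata. *Information and Computation* 242.

Büchi, J. R., and Landweber, L. H. 1969. Solving sequential conditions by finite-state strategies. *Transactions of the AMS* 138.

Fortnow, L.; Rompel, J.; and Sipser, M. 1994. On the power of multi-prover interactive protocols. *Theoretical Computer Science* 134(2).

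Gastin, P.; Lerman, B.; and Zeitoun, M. 2004. Distributed games with causal memory are decidable for series-parallel systems. In *FSTTCS*.

Gurov, D., et al. 2024. Asynchronous agents with perfect recall: Model reductions, knowledge-based construction, and model checking for coalitional strategies. arXiv preprint.

Halpern, J. Y., and Vardi, M. Y. 1989. The complexity of reasoning about knowledge and time. I. Lower bounds. *Journal of Computer and System Sciences* 38(1).

Jakobsen, S. K.; Sørensen, T. B.; and Conitzer, V. 2016. Timeability of extensive-form games. In *ITCS*.

Jamroga, W.; Penczek, W.; and Sidoruk, T. 2021. Strategic abilities of asynchronous agents: Semantic side effects and how to tame them. In *KR*.

Jamroga, W.; Penczek, W.; Sidoruk, T.; Dembiński, P.; and Mazurkiewicz, A. 2020. Towards partial order reductions for strategic ability. *Journal of Artificial Intelligence Research* 68.

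Kupferman, O., and Vardi, M. Y. 2000. Synthesis with incomplete information. In *Advances in Temporal Logic*. Kluwer.

Milner, R. 1983. Calculi for synchrony and asynchrony. *Theoretical Computer Science* 25.

Naor, M., and Stockmeyer, L. 1995. What can be computed locally? *SIAM Journal on Computing* 24(6).

Pauly, M. 2002. A modal logic for coalitional power in games. *Journal of Logic and Computation* 12(1).

Peterson, G. L., and Reif, J. H. 1979. Multiple-person alternation. In *FOCS*.

Pnueli, A., and Rosner, R. 1989. On the synthesis of an asynchronous reactive module. In *ICALP*.

Puchala, B. 2010. Asynchronous omega-regular games with partial information. In *MFCS*.
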